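# Feedback-Aided Sketching for Distributed Tensor Decomposition: From Linear to Polylogarithmic Loss in the Tensor Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sketch-based *distributed tensor decomposition* (DTD), a server estimates the rank-$r$ Tucker factors of an order-$N$ tensor from linear measurements that devices aggregate over the air. Known schemes either work mode by mode, and can have $N$ times the optimal squared error, or need exponentially many measurements. We show that feedback avoids both costs. For every tensor with mode sizes $I_1,\dots,I_N$, a total of $O(Nr\sum_n I_n)+\mathrm{poly}(N,r)$ adaptive linear measurements yields factors of rank exactly $r$ whose error is $O(\log^2(Nr))$ times the optimum. Without feedback, polynomially many measurements cannot achieve a ratio below order $N$, so feedback improves the ratio exponentially. The main tool is a joint-prediction lemma: if three disjoint groups of modes can each predict any one of $m$ quantities, then one group can predict all of them at once, with errors larger by a factor $O(\log m)$. The results count uplink measurements under noiseless aggregation and do not bound the computation time.

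## I. Introduction

The Tucker decomposition summarizes a tensor by one low-dimensional subspace for each mode. When the tensor is spread over edge devices, linear sketches are a natural way to compute these subspaces. Each device only applies linear maps to its data, and *over-the-air computation* (AirComp) adds the results in the channel. Chen, Larsson, and Huang [1] built their on-the-fly framework, FlyCom², on this principle. It streams Gaussian sketches of each unfolding and estimates each factor separately. The error of the whole tensor is then bounded by the sum of the $N$ errors of the unfoldings.

This last step can lose a factor $N$, however many sketches arrive. It is the factor of the *higher-order singular value decomposition* (HOSVD) [2]. Fahrbach and Ghadiri [3] showed that it is tight for HOSVD, and also for the standard adaptive methods, sequentially truncated HOSVD and higher-order orthogonal iteration. The known alternatives are to sketch a core with at least $r^N$ entries [4]–[6], to examine exponentially many guesses [7], or to return factors of rank larger than $r$ [7]. For matrices, two rounds of small sketches give nearly optimal factors [8], but the loss that grows with the order does not arise there.

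This leaves a basic question. Must a scheme that keeps the rank $r$ and uses polynomially many linear measurements lose a factor of order $N$? We show that it must if the measurements are fixed in advance, as in FlyCom², and that it need not if the server gives feedback.

Our scheme cuts the tensor into pieces along some of its modes and sketches the one-mode and two-mode unfoldings of a few sampled pieces. These sketches give a lower bound on the error of every candidate solution. If the cut is well chosen, the bound is nearly tight on average over the remaining candidates, so poor candidates can be eliminated. The contributions are as follows.

- *Joint Prediction:* One cut can serve $m$ candidates at the price of a factor $2\lceil\log_2m\rceil+1$ in prediction error, in any dimension (Lemma 3). This gives data-independent error certificates that are tight on average within $O(\log^2(Nr))$ (Proposition 1).
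- *DTD with a Polylogarithmic Ratio:* Our main result is an adaptive scheme with ratio $O(\log^2(Nr))$ and polynomially many measurements (Theorem 1). It needs no eigen-gap and no assumption on the data.
- *Necessity of Feedback:* As a benchmark, we show that non-adaptive schemes of polynomial size have ratio $\Omega(N)$ (Theorem 2).

Several ingredients have earlier sources. The certificate is a conditional form of the Chung–Erdős second-moment bound [9]. Lemma 2 uses the pretty good measurement of quantum information [10], [11], which has been applied to many queries at once [12] and to squared error [13]. Agreement between separate systems was used to force classical behavior in [14], with a loss polynomial in the number of queries. Decorrelation by conditioning appears in [15], and Lemma 4 uses a generalization argument in the spirit of [16]. Theorem 2 adapts approximate inclusion–exclusion [17] and the Gaussian method for sketching lower bounds [18]. To our knowledge, the additive error bound of Lemma 2, the recursion it permits, and their use for tensor decomposition are new.

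Section II gives the models, and Section III outlines the scheme. Section IV constructs the certificates, and Section V uses them to prove the main theorem. Section VI treats schemes without feedback, and Section VII concludes. Proofs are in the Appendix.

## II. Models, Operations, and Metrics

Throughout, $C$ denotes a sufficiently large absolute constant, $[N]=\{1,\dots,N\}$, and $N\ge 3$.

### A. Distributed Tensor Decomposition

The global tensor is $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N\times J}$. Its first $N$ modes are compressed to rank $r\le\min_nI_n$. The last mode is left uncompressed. It may index data samples, and $J=1$ gives the ordinary Tucker problem. Device $k$ holds $\mathcal X_k$, and $\mathcal X=\sum_k\mathcal X_k$. After padding with zeros, this includes the partition by samples used in [1].

A *candidate* is a tuple $P=(\mathbf P_1,\dots,\mathbf P_N)$ of rank-$r$ orthogonal projectors. We write $\mathbf Q_n=\mathbf I-\mathbf P_n$. A matrix attached to a set of modes acts on tensors along those modes, so matrices on disjoint sets commute.

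### B. Over-the-Air Measurements

A *measurement* is a number $\langle\mathcal A,\mathcal X\rangle=\sum_k\langle\mathcal A,\mathcal X_k\rangle$ for a tensor $\mathcal A$ chosen by the server. It costs one AirComp symbol regardless of the number of devices, and we take it to be noiseless. With *feedback*, $\mathcal A$ may depend on earlier measurements. In a *one-pass* scheme it may not. Both kinds of scheme may be randomized. The cost of a scheme is its total number of measurements.

### C. Error Metric

The error of a candidate and the optimal error are
$$
e_{\mathcal X}(P)=\|\mathcal X-\mathbf P_1\cdots\mathbf P_N\mathcal X\|_F^2,\qquad \mathrm{OPT}(\mathcal X)=\min_Pe_{\mathcal X}(P).
$$
A scheme has *ratio* $\alpha$ if, for every $\mathcal X$, its output has error at most $\alpha\,\mathrm{OPT}(\mathcal X)$ with probability at least $0.9$.

For $A\subseteq[N]$, let $\mathbf H_A=\sum_{n\in A}\mathbf Q_n$, with the dependence on $P$ understood. Its eigenvalues lie in $\{0,1,\dots,N\}$. The projector onto the kernel of $\mathbf H_{[N]}$ is $\mathbf P_1\cdots\mathbf P_N$. Hence
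$$
e_{\mathcal X}(P)\le\langle\mathcal X,\mathbf H_{[N]}\mathcal X\rangle\le Ne_{\mathcal X}(P).\tag{1}
$$
HOSVD minimizes the middle term, and this is the source of its factor $N$.

## III. Overview of Feedback-Aided Sketching

### A. Dimensionality Reduction

The first round is that of FlyCom². For each mode $n$, the server receives $\mathbf X^{(n)}\boldsymbol\Omega_n$, where $\mathbf X^{(n)}$ is the mode-$n$ unfolding. The $\boldsymbol\Omega_n$ are independent standard Gaussian matrices with
$$
b=(N+1)r+1
$$
columns. Let $\mathbf V_n$ have $\min\{b,I_n\}$ orthonormal columns whose span contains the range of this sketch. Set $\mathcal T=\mathcal X\times_1\mathbf V_1^\top\cdots\times_N\mathbf V_N^\top$.

A candidate $P$ for $\mathcal T$ lifts to the candidate $(\mathbf V_n\mathbf P_n\mathbf V_n^\top)_n$ for $\mathcal X$. The lifted error is $e_0+e_{\mathcal T}(P)$, where $e_0=\|\mathcal X\|_F^2-\|\mathcal T\|_F^2$. The next lemma follows the regression argument of [6].

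**Lemma 1.** $\mathsf E[e_0+\mathrm{OPT}(\mathcal T)]\le3\,\mathrm{OPT}(\mathcal X)$.

*Proof.* See Appendix A.

Every measurement of $\mathcal T$ is a measurement of $\mathcal X$. We therefore work with $\mathcal T$, whose first $N$ modes have size at most $b$.

### B. Splittings and Certificates

A *splitting* of a set of modes is a finite family $\{\mathbf M_\zeta\}$ of positive semidefinite matrices on those modes that sum to $\mathbf I$. It cuts $\mathcal T$ into *pieces* $\mathcal T_\zeta=\mathbf M_\zeta^{1/2}\mathcal T$, indexed by the *outcomes* $\zeta$. Slicing is the simplest example. For any matrix $\mathbf O$ on the other modes,
$$
\sum_\zeta\langle\mathcal T_\zeta,\mathbf O\mathcal T_\zeta\rangle=\langle\mathcal T,\mathbf O\mathcal T\rangle.\tag{2}
$$

Let $\mathcal P$ be a finite set of candidates. A *certificate* for $\mathcal P$ is a random triple that takes finitely many values. It consists of a set $A\subseteq[N]$, a splitting of $[N]\setminus A$, and numbers $t=t(\zeta,P)\in[0,1]$. Its value at $P$ is
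$$
L(P)=\mathsf E\sum_\zeta\langle\mathcal T_\zeta,(2t\mathbf H_A-t^2\mathbf H_A^2)\mathcal T_\zeta\rangle .
$$
The polynomial $2th-t^2h^2$ vanishes at $h=0$ and never exceeds $1$. By (2), every certificate therefore satisfies
$$
L(P)\le e_{\mathcal T}(P)\qquad\text{for all }P\in\mathcal P.\tag{3}
$$

### C. Procedure

After the first round, the server builds a finite set $\mathcal P$ that contains a nearly optimal candidate. It then repeats three steps.

> **Step 1:** Choose a certificate for which (3) is nearly tight on average over $\mathcal P$.
>
> **Step 2:** Sketch a few pieces to estimate $L(P)$ for all $P\in\mathcal P$.
>
> **Step 3:** If many estimates exceed a threshold, remove those candidates. Otherwise, output a random member of $\mathcal P$.

## IV. Design of the Certificates

The bound (3) is loose when a small part of the energy lies at large eigenvalues of $\mathbf H_A$ and dominates the second moment. For a single candidate, we can detect this part by examining a random group of modes. Different candidates call for different splittings, however, and their projectors need not commute. We need one splitting that works for most of them.

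### A. Joint Prediction

A *reading* is a splitting together with a real label for each outcome. A symmetric matrix is a reading: use its spectral projectors, labeled by the eigenvalues.

Given splittings of disjoint sets of modes, assign to a joint outcome $(\zeta,\zeta',\dots)$ the mass $\langle\mathcal T,\mathbf M_\zeta\mathbf M'_{\zeta'}\cdots\mathcal T\rangle$. For two readings $f,g$ on disjoint sets, let $d(f,g)$ be the $L^2$ distance between their labels under this mass. By (2), adding a splitting of further modes does not change $d(f,g)$. So $d$ satisfies the triangle inequality for three readings on pairwise disjoint sets.

The first lemma moves a splitting from one set of modes to another.

**Lemma 2 (Transfer).** Let $E,G,R\subseteq[N]$ be disjoint, and fix a splitting of $E$. There is a splitting of $G$, with the same outcomes, that has the following property. For any labeling of the outcomes, let $f$ and $f'$ be the resulting readings on $E$ and $G$. Then, for all symmetric $\mathbf Y$ on $G$ and $\boldsymbol\Theta$ on $R$,
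$$
d(f',\boldsymbol\Theta)\le d(f,\boldsymbol\Theta)+2\,d(\mathbf Y,\boldsymbol\Theta).
$$

*Proof.* See Appendix B.

The new splitting does not depend on the labels, on $\mathbf Y$, or on $\boldsymbol\Theta$. Moreover, the old error has coefficient one. We can therefore merge two splittings, move the result to a third group, and repeat.

**Lemma 3 (Joint Prediction).** Let $G_1,G_2,G_3,R\subseteq[N]$ be disjoint. For $j\in[m]$, let $\boldsymbol\Theta_j$ on $R$ and $\mathbf Y_{g,j}$ on $G_g$ be symmetric matrices. There are readings $f_1,\dots,f_m$ that share one splitting of $G_1$ and satisfy
$$
d(f_j,\boldsymbol\Theta_j)\le(2\lceil\log_2m\rceil+1)\max_g d(\mathbf Y_{g,j},\boldsymbol\Theta_j)\qquad\text{for every }j.
$$

*Proof.* See Appendix C.

Our candidate sets are exponentially large, so even $\log m$ is too large a loss. For the average error, it suffices to apply Lemma 3 to a sample of polynomial size.

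**Lemma 4.** In the setting of Lemma 3, let $j$ have any distribution. Suppose that $\boldsymbol\Theta_j^2\preceq\mathbf D$ for all $j$, where $\mathbf D\succ0$ acts on $R$. For $\delta\in(0,1/2)$, put $\Lambda=C\log^2(Nb/\delta)$. There are readings $f_j$ that share one splitting of $G_1$ and satisfy
$$
\mathsf E_j\,d(f_j,\boldsymbol\Theta_j)^2\le\Lambda\sum_{g=1}^3\mathsf E_j\,d(\mathbf Y_{g,j},\boldsymbol\Theta_j)^2+\delta\langle\mathcal T,\mathbf D\mathcal T\rangle .
$$

*Proof.* See Appendix D.

### B. Nearly Tight Certificates

An *envelope* for $\mathcal P$ is a family of matrices $\mathbf W_n\succ0$, one on each mode, such that $\mathbf Q_n\preceq\mathbf W_n$ for all $P\in\mathcal P$. Write $\mathbf W_A=\sum_{n\in A}\mathbf W_n$ and $\mathbf W=\mathbf W_{[N]}$. Then
$$
\mathbf H_A^2\preceq N\mathbf H_A\preceq N\mathbf W_A.\tag{4}
$$
Additive errors will be measured against $\langle\mathcal T,\mathbf W\mathcal T\rangle$. This matters because $\|\mathcal T\|_F^2$ can exceed the optimal error by any factor.

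Fix an envelope and $\beta\in(0,1/2)$. Put $\Gamma=C\log^2(Nb/\beta)$, and let $\mathsf E_P$ denote the uniform average over $\mathcal P$.

**Lemma 5.** For every $\mathcal T$ there is a certificate such that
$$
\Gamma\,\mathsf E_PL(P)\ge\mathsf E_Pe_{\mathcal T}(P)-\beta\langle\mathcal T,\mathbf W\mathcal T\rangle .
$$

*Proof.* See Appendix E.

This certificate depends on $\mathcal T$, which the server does not know. The minimax theorem removes the dependence.

**Proposition 1.** There is a certificate, depending only on $\mathcal P$, the envelope, and $\beta$, such that
$$
\Gamma\,\mathsf E_PL(P)\ge\mathsf E_Pe_{\mathcal T}(P)-2\beta\langle\mathcal T,\mathbf W\mathcal T\rangle\qquad\text{for every }\mathcal T.\tag{5}
$$
Each of its splittings has at most $2b^{2N}$ outcomes.

*Proof.* See Appendix F.

**Remark 1 (Role of Feedback).** Inequality (5) holds only on average over $\mathcal P$. For a given tensor, a small fraction of poor candidates may escape detection. The server handles them by choosing a new certificate after the others have been removed.

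### C. Estimation from Sketches

A certificate can have exponentially many pieces. Its value can still be estimated by sampling a few of them.

**Lemma 6.** For the certificate of Proposition 1 and any $\xi\in(0,1/2)$, a total of $\mathrm{poly}(N,b,1/\beta,\log(|\mathcal P|/\xi))$ adaptive measurements gives estimates $\hat L$ such that, with probability at least $1-\xi$,
$$
|\hat L(P)-L(P)|\le\beta\langle\mathcal T,\mathbf W\mathcal T\rangle\qquad\text{for all }P\in\mathcal P.
$$

*Proof.* See Appendix G.

## V. Threshold-Based Candidate Elimination

### A. Initial Candidate Set

Let $\mathbf C_n$ be the Gram matrix of the rows of the mode-$n$ unfolding of $\mathcal T$. Gaussian sketches of polynomial size give, with probability at least $0.99$, estimates that satisfy $\frac12\mathbf C_n\preceq\hat{\mathbf C}_n\preceq2\mathbf C_n$ for all $n$ (fact (F1) in the Appendix). Define
$$
\sigma=\min_P\sum_n\mathsf{Tr}(\mathbf Q_n\hat{\mathbf C}_n).
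$$
If $\sigma=0$, the minimizer has zero error on $\mathcal T$ by (1), and the server outputs it. Otherwise the following lemma applies.

**Lemma 7.** Suppose that the estimates $\hat{\mathbf C}_n$ are accurate as above and that $\sigma>0$. From them the server can construct a candidate set $\mathcal P_0$ and an envelope such that:

1. $\frac12\mathrm{OPT}(\mathcal T)\le\sigma\le2N\,\mathrm{OPT}(\mathcal T)$;
2. $|\mathcal P_0|\le(1+8N^2)^{Nb^2}$;
3. every member of $\mathcal P_0$ has error at most $8N\sigma$, and some member has error at most $4\,\mathrm{OPT}(\mathcal T)$;
4. $\langle\mathcal T,\mathbf W\mathcal T\rangle\le16N^2b\,\sigma$.

*Proof.* See Appendix H.

### B. DTD Error Analysis

**Algorithm 1: Feedback-Aided DTD**

> **Initialize:** $\mathcal P=\mathcal P_0$, $\tau=\sigma/(2N)$, and $\beta=1/(32N^3b)$.
>
> **Repeat:**
> 1. Take the certificate of Proposition 1 for $\mathcal P$, and obtain $\hat L$ by Lemma 6.
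> 2. Mark every $P\in\mathcal P$ with $\hat L(P)>2\tau$.
> 3. If at most a fraction $1/(16N^2)$ of $\mathcal P$ is marked, stop.
> 4. Delete the marked candidates. If none remain, double $\tau$ and reset $\mathcal P=\mathcal P_0$.
>
> **Output:** the lift of a uniformly random member of $\mathcal P$.

**Theorem 1 (Polylogarithmic Ratio).** For all $N,r,I_1,\dots,I_N,J$, there is a scheme with feedback that has ratio $C\log^2(Nr)$ and uses at most
$$
\big((N+1)r+1\big)\sum_{n=1}^NI_n+(Nr)^{C}
$$
measurements.

*Proof.* See Appendix I.

**Remark 2 (Resources).** The number of feedback rounds is polynomial. We do not count the downlink, and we make no claim of efficient computation: the server searches an exponentially large set, and the measurement tensors need not be structured. A general polynomial-time improvement on the HOSVD bound is listed as an open problem in [19].

## VI. Comparison with One-Pass Schemes

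The next theorem covers every one-pass linear scheme with any decoder. In particular, it covers FlyCom², with or without sketch selection based on the channel.

**Theorem 2 (One-Pass Benchmark).** Let $k\ge1$ be an integer, let $r\ge CN^4$ be a multiple of $39$, and let $I_n\ge2r$ for all $n$. Every one-pass scheme with at most $r^{k/4}$ measurements has ratio at least $(N/k^2-1)/8$.

*Proof.* See Appendix J.

Take $r=\Theta(N^4)$ and $I_n=2r$. Any polynomial budget then corresponds to a constant $k$, so every one-pass scheme of polynomial size has ratio $\Omega(N)$. On the same tensors, Theorem 1 gives ratio $O(\log^2N)$ with a polynomial budget.

## VII. Conclusion

The factor $N$ of mode-by-mode DTD cannot be removed by a better non-adaptive sketch of polynomial size. With feedback, polynomially many linear measurements reduce it to $O(\log^2(Nr))$ without increasing the rank. We have not shown that this ratio is optimal. It remains open whether a constant ratio is possible at polynomial cost, how few rounds suffice, and how the scheme behaves under channel noise.

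## Appendix

We use four published facts.

- **(F1)** [20, Thm. 4.6.1] Let $\mathbf B$ have $q$ rows, let $\epsilon\in(0,1)$, and let $\boldsymbol\Omega$ be standard Gaussian with $m\ge C(q+\log(1/\xi))/\epsilon^2$ columns. With probability at least $1-\xi$, the matrix $\mathbf B\boldsymbol\Omega\boldsymbol\Omega^\top\mathbf B^\top/m$ lies between $(1-\epsilon)\mathbf B\mathbf B^\top$ and $(1+\epsilon)\mathbf B\mathbf B^\top$. If $\mathbf B$ is a known linear function of $\mathcal T$, this estimate costs $qm$ measurements.
- **(F2)** [21, Thm. 1.3] The mean of $m$ independent, centered, symmetric $q\times q$ matrices of norm at most $1$ has norm above $\epsilon$ with probability at most $2q\exp(-m\epsilon^2/8)$.
- **(F3)** [22, Sec. 10] A standard Gaussian $q\times b$ matrix $\mathbf G$ with $b\ge q+2$ satisfies $\mathsf E\|\mathbf G^\dagger\|_F^2=q/(b-q-1)$.
- **(F4)** [20, Thm. 6.2.1] For a standard Gaussian vector $\mathbf g$, we have $|\mathbf g^\top\mathbf B\mathbf g-\mathsf{Tr}\,\mathbf B|\le C(\|\mathbf B\|_F\sqrt u+\|\mathbf B\|u)$ with probability at least $1-2\exp(-u)$.

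### A. Proof of Lemma 1

Let $\mathcal Z_0$ be an optimal approximation of $\mathcal X$. Given $\mathcal Z_{n-1}$, let the rows of $\mathbf R$ be an orthonormal basis of the row space of its mode-$n$ unfolding. There are $q\le r$ such rows. Define $\mathcal Z_n$ by its mode-$n$ unfolding $\mathbf X^{(n)}\boldsymbol\Omega_n(\mathbf R\boldsymbol\Omega_n)^\dagger\mathbf R$.

The mode-$n$ fibers of $\mathcal Z_n$ span at most $r$ dimensions inside the range of $\mathbf V_n$. Since $\mathcal Z_n$ is a mode-$n$ product of $\mathcal Z_{n-1}$, the fiber spaces of the other modes do not grow. Hence $e_0+\mathrm{OPT}(\mathcal T)\le\|\mathcal X-\mathcal Z_N\|_F^2$.

Put $\mathbf E=\mathbf X^{(n)}(\mathbf I-\mathbf R^\top\mathbf R)$, so that $\|\mathbf E\|_F\le\|\mathcal X-\mathcal Z_{n-1}\|_F$. The new residual is $\mathbf E-\mathbf E\boldsymbol\Omega_n(\mathbf R\boldsymbol\Omega_n)^\dagger\mathbf R$, and its two terms are orthogonal. Given $\mathcal Z_{n-1}$, the Gaussian matrices $\mathbf E\boldsymbol\Omega_n$ and $\mathbf R\boldsymbol\Omega_n$ are independent. By (F3), the expected squared residual is
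$$
\Big(1+\frac q{b-q-1}\Big)\|\mathbf E\|_F^2\le\Big(1+\frac1N\Big)\|\mathbf E\|_F^2.
$$
The lemma follows from $(1+1/N)^N<3$. ∎

### B. Proof of Lemma 2

Assume $\mathcal T\ne0$. Unfold it with rows indexed by the modes in $G$, and take the compact singular value decomposition $\mathbf U\boldsymbol\Sigma\mathbf V^\top$, with singular values $s_i>0$. For symmetric $\mathbf B$ on $G$ and symmetric $\mathbf O$ on the other modes, put $\tilde{\mathbf B}=\mathbf U^\top\mathbf B\mathbf U$ and $\tilde{\mathbf O}=\mathbf V^\top\mathbf O\mathbf V$. Then
$$
\langle\mathcal T,\mathbf B\mathbf O\mathcal T\rangle=\sum_{i,j}s_is_j\tilde B_{ij}\tilde O_{ij}=:\langle\tilde{\mathbf B},\tilde{\mathbf O}\rangle_*.\tag{6}
$$
This defines an inner product on symmetric matrices. Since $s_is_j\le(s_i^2+s_j^2)/2$,
$$
\|\tilde{\mathbf B}\|_*\le\|\tilde{\mathbf B}\boldsymbol\Sigma\|_F\le\|\mathbf B\mathcal T\|_F,\qquad\text{and likewise}\qquad\|\tilde{\mathbf O}\|_*\le\|\mathbf O\mathcal T\|_F.\tag{7}
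$$

Let $\{\mathbf M_\zeta\}$ be the splitting of $E$. Define $\mathbf M'_\zeta=\mathbf U\tilde{\mathbf M}_\zeta\mathbf U^\top$, and add $\mathbf I-\mathbf U\mathbf U^\top$ to one of these matrices. This is a splitting of $G$ with $\tilde{\mathbf M}'_\zeta=\tilde{\mathbf M}_\zeta$. By (6), each outcome has the same mass in both splittings. So $f$ and $f'$ have the same second moment, which we call $v$.

Put $\mathbf F=\sum_\zeta f(\zeta)\mathbf M_\zeta$. Expanding $\sum_\zeta(f(\zeta)\mathbf I-\mathbf F)\mathbf M_\zeta(f(\zeta)\mathbf I-\mathbf F)\succeq0$ gives $\mathbf F^2\preceq\sum_\zeta f(\zeta)^2\mathbf M_\zeta$. Hence $\|\tilde{\mathbf F}\|_*^2\le v$ by (7).

Append three mutually orthogonal new components to $\tilde{\mathbf F}$, $\tilde{\mathbf Y}$, and $\tilde{\boldsymbol\Theta}$, one to each. Choose their lengths so that the resulting vectors $\mathbf f,\mathbf y,\boldsymbol\theta$ have squared norms $v$, $\|\mathbf Y\mathcal T\|_F^2$, and $\|\boldsymbol\Theta\mathcal T\|_F^2$. The preceding bounds make this possible, and the inner products between distinct vectors do not change. Expanding the squares and using (6) gives
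$$
\|\mathbf f-\boldsymbol\theta\|=d(f',\boldsymbol\Theta),\qquad\|\mathbf f-\mathbf y\|=d(f,\mathbf Y),\qquad\|\mathbf y-\boldsymbol\theta\|=d(\mathbf Y,\boldsymbol\Theta).
$$
Thus $d(f',\boldsymbol\Theta)\le d(f,\mathbf Y)+d(\mathbf Y,\boldsymbol\Theta)$. Finally, $d(f,\mathbf Y)\le d(f,\boldsymbol\Theta)+d(\mathbf Y,\boldsymbol\Theta)$ because $E,G,R$ are disjoint. ∎

### C. Proof of Lemma 3

Let $\epsilon_j=\max_gd(\mathbf Y_{g,j},\boldsymbol\Theta_j)$. We prove the following by induction on $\ell$. For each $g$ and each set of at most $2^\ell$ indices, one splitting of $G_g$ carries readings with $d(f_j,\boldsymbol\Theta_j)\le(2\ell+1)\epsilon_j$ for all $j$ in the set.

For $\ell=0$, take $f_j=\mathbf Y_{g,j}$. For the step, divide the set into two parts of size at most $2^{\ell-1}$. Apply the hypothesis to the two parts on the two groups other than $G_g$. The tensor product of these splittings is a splitting of the union of the two groups. By (2), it carries all the readings with unchanged errors. Move it to $G_g$ by Lemma 2. With $\mathbf Y=\mathbf Y_{g,j}$, the error for index $j$ increases by at most $2\epsilon_j$. ∎

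### D. Proof of Lemma 4

On two copies of the space of the modes in $R$, define
$$
\mathbf A_j=\tfrac12(\boldsymbol\Theta_j\otimes\mathbf I-\mathbf I\otimes\boldsymbol\Theta_j)^2,\qquad\mathbf D_2=\mathbf D\otimes\mathbf I+\mathbf I\otimes\mathbf D.
$$
Then $0\preceq\mathbf A_j\preceq\mathbf D_2$, and the dimension is at most $b^{2N}$.

Draw $m_0=\lceil CN\log b/\delta^2\rceil$ independent indices, and write $\hat{\mathsf E}_j$ for the sample average. Apply (F2) after conjugating by $\mathbf D_2^{-1/2}$. With probability at least $3/4$,
$$
\mathsf E_j\mathbf A_j\preceq\hat{\mathsf E}_j\mathbf A_j+\tfrac\delta2\mathbf D_2.\tag{8}
$$
By Markov's inequality, with probability at least $1/2$ the sample average of $\sum_gd(\mathbf Y_{g,j},\boldsymbol\Theta_j)^2$ is at most twice its mean. Fix a sample with both properties, and take the splitting that Lemma 3 gives for it.

For each outcome with mass $p_\zeta>0$, let $p_\zeta\boldsymbol\rho_\zeta$ be the Gram matrix of $\mathcal T_\zeta$ on the modes in $R$. For every $j$, sampled or not, the labeling that minimizes the error is $f_j(\zeta)=\mathsf{Tr}(\boldsymbol\rho_\zeta\boldsymbol\Theta_j)$. It gives
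$$
d(f_j,\boldsymbol\Theta_j)^2=\sum_\zeta p_\zeta\,\mathsf{Tr}\big((\boldsymbol\rho_\zeta\otimes\boldsymbol\rho_\zeta)\mathbf A_j\big).
$$
By (8) and (2), the mean of this quantity exceeds its sample average by at most $\delta\langle\mathcal T,\mathbf D\mathcal T\rangle$. By Lemma 3, the sample average is at most $2(2\lceil\log_2m_0\rceil+1)^2\sum_g\mathsf E_jd(\mathbf Y_{g,j},\boldsymbol\Theta_j)^2$. ∎

### E. Proof of Lemma 5

If the right-hand side is not positive, take $t=0$. Otherwise scale $\mathcal T$ so that $\mathsf E_Pe_{\mathcal T}(P)=1$. Then $\langle\mathcal T,\mathbf W\mathcal T\rangle\le1/\beta$. Let $\Lambda$ be given by Lemma 4 with $\delta=\beta/N$. We may assume $\Lambda\ge1+\log_4(2N)$.

A *stage* consists of a random set $A$, a splitting of its complement, and flags $w(\zeta,P)\in\{0,1\}$. Let $h$ denote the label of the reading $\mathbf H_A$. Write $\int$ for the mass-weighted sum over $(\zeta,h)$, averaged over $P$ and over the randomness of the stage. Define
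$$
\varphi=\int w\,\mathbb 1[h>0],\qquad a=\int wh.
$$
Then $\varphi\le\min\{1,a\}$. The initial stage has $A=[N]$ and $w=1$, so $\varphi=1$ and, by (1), $a\le N$.

*One step.* Suppose that $a\ge1/2$, and set $\eta=1/(100\sqrt a)$. Using fresh randomness, assign each mode of $A$ independently to $G_1$, $G_2$, or $G_3$ with probability $\eta$ each, and otherwise to $A'$. For each assignment and each piece $\mathcal T_\zeta$, apply Lemma 4 with $R=A'$ and
$$
\boldsymbol\Theta_P=w\mathbf H_{A'},\qquad\mathbf Y_{g,P}=w\,\frac{1-3\eta}{\eta}\,\mathbf H_{G_g},\qquad\mathbf D=N\mathbf W_{A'}.
$$
The hypothesis holds by (4). If $A'$ is empty, take $f=0$. Following the old splitting by the new one, which may depend on $\zeta$, gives a splitting of $[N]\setminus A'$. Let $\int'$ and $h'$ refer to this splitting and to $\mathbf H_{A'}$.

For fixed $P$,  the $\mathbf Q_n$ commute. Consider a common eigenvector on which $\mathbf H_A=h$. On it, $\mathbf Y_{g,P}-\boldsymbol\Theta_P$ is $w$ times a sum of $h$ independent centered variables. Each has variance $(1-3\eta)^2/\eta+(1-3\eta)\le1/\eta$. Summing Lemma 4 over the pieces and averaging over the assignment therefore gives
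$$
\int'(wh'-f)^2\le\frac{3\Lambda a}\eta+1\le400\Lambda a^{3/2}.\tag{9}
$$
Also, $\int'wh'\le a$.

Set $B=100\Lambda a$ and $w'=w\,\mathbb 1[f\le B]$. This defines a new stage, with values $\varphi'$ and $a'$. The random assignment preserves the event $h>0$ with probability at least $1-3\eta$. If $f>B$, then $wh'>B/2$ or $|wh'-f|>B/2$. Markov's inequality and (9) give
$$
\varphi'\ge\varphi-3\eta-\frac{2a}B-\frac{1600\Lambda a^{3/2}}{B^2}\ge\varphi-3\eta-\frac1{4\Lambda}.\tag{10}
$$
Where $w'=1$, either $h'\le2B$ or $h'\le2|wh'-f|$. Hence
$$
\int'w'h'^2\le2Ba+1600\Lambda a^{3/2}\le2500\Lambda a^2.\tag{11}
$$

*Iteration.* Stop if $a'\ge a/4$. Otherwise, repeat the step from the new stage.

The values of $a$ at which steps are taken lie in $[1/2,N]$ and fall by a factor greater than $4$ each time. So there are at most $\Lambda$ steps, and their values of $3\eta$ sum to at most $0.06\sqrt2$. By (10), $\varphi$ always stays above $1-0.06\sqrt2-1/4>1/2$. The condition $a\ge1/2$ therefore never fails, and the process ends with $a'\ge a/4$.

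In the final stage, take $t=t_0w'$, where $t_0=a'/\int'w'h'^2\le1$. By (11),
$$
\mathsf E_PL(P)=\frac{a'^2}{\int'w'h'^2}\ge\frac1{40000\Lambda}\ge\frac1\Gamma.\qquad∎
$$

### F. Proof of Proposition 1

For each certificate, $\mathsf E_PL(P)=\langle\mathcal T,\mathbf L\mathcal T\rangle$ for a symmetric matrix $\mathbf L$ on the first $N$ modes. These matrices form a bounded set. The set is convex because certificates can be mixed. Let $\mathbf E=\mathsf E_P(\mathbf I-\mathbf P_1\cdots\mathbf P_N)$.

Every $\boldsymbol\rho\succeq0$ of trace one is the Gram matrix, on the first $N$ modes, of a tensor with a sufficiently large last mode. Lemma 5 holds for every size of that mode. So for each such $\boldsymbol\rho$, some $\mathbf L$ satisfies
$$
\mathsf{Tr}\big(\boldsymbol\rho(\Gamma\mathbf L-\mathbf E+\beta\mathbf W)\big)\ge0.
$$
By the bilinear minimax theorem, some matrix in the closure of the set satisfies $\Gamma\mathbf L\succeq\mathbf E-\beta\mathbf W$. Since $\mathbf W\succ0$, an actual certificate satisfies $\Gamma\mathbf L\succeq\mathbf E-2\beta\mathbf W$. This is (5).

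For each value of the certificate, consider the pairs
$$
\big(\mathbf M_\zeta,\ \mathbf M_\zeta\otimes\mathsf E_P[2t\mathbf H_A-t^2\mathbf H_A^2]\big).
$$
They lie in a space of dimension at most $2b^{2N}$. By Carathéodory's theorem for cones, their sum is a nonnegative combination of at most that many of them. Rescaling the $\mathbf M_\zeta$ accordingly preserves both the splitting property and $\mathbf L$. ∎

### G. Proof of Lemma 6

Put $v=\langle\mathcal T,\mathbf W\mathcal T\rangle$. In one trial, the server draws a value of the certificate. If $A$ is empty or $\mathcal T=0$, the trial returns zero. Otherwise let $v_\zeta=\langle\mathcal T_\zeta,\mathbf W_A\mathcal T_\zeta\rangle$, so that $0<\sum_\zeta v_\zeta\le v$.

*Sampling a piece.* Place the outcomes at the leaves of a binary tree of depth $\ell=O(N\log b)$. The sum of the $v_\zeta$ below a node is the squared norm of a known linear function of $\mathcal T$. By (F1) with $q=1$, it can be estimated within a factor $1\pm1/(8\ell)$.

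Regard the estimates at all nodes as drawn in advance. Polynomially many measurements per node make all of them accurate with high probability. Walk down the tree, choosing each child with probability proportional to its estimate. Only $2\ell$ estimates are actually measured. The server knows the probability $\pi_\zeta$ of the leaf it reaches, and
$$
\pi_\zeta\ge\Big(1-\frac1{4\ell}\Big)^\ell\frac{v_\zeta}v\ge\frac{v_\zeta}{2v}.
$$
Pieces with $v_\zeta=0$ vanish. Therefore
$$
Z(P)=\langle\mathcal T_\zeta,(2t\mathbf H_A-t^2\mathbf H_A^2)\mathcal T_\zeta\rangle/\pi_\zeta
$$
has mean $L(P)$, and $|Z(P)|\le2(N+2)v$ by (4). For the analysis, we replace any inaccurate node estimate by its exact value. These two statements then hold exactly, and the trial changes only on the failure event.

*Sketching the piece.* We have $\mathbf H_A^2=\mathbf H_A+2\sum_{n<n'}\mathbf Q_n\mathbf Q_{n'}$, with $n,n'\in A$. So $Z(P)$ is determined by the one-mode and two-mode Gram matrices of $\mathcal T_\zeta$, which have at most $b^2$ rows. Estimate them by (F1) with $\epsilon=\beta/(4(N+2))$. This changes every $Z(P)$ by at most
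$$
\epsilon\,\langle\mathcal T_\zeta,(2\mathbf H_A+\mathbf H_A^2)\mathcal T_\zeta\rangle/\pi_\zeta\le\beta v/2.
$$

Average $CN^2\beta^{-2}\log(|\mathcal P|/\xi)$ independent trials. By Hoeffding's inequality and a union bound, all sampling errors are at most $\beta v/2$ with probability at least $1-\xi/2$. Divide the remaining failure probability among the uses of (F1). ∎

### H. Proof of Lemma 7

Write $\hat e(P)=\sum_n\mathsf{Tr}(\mathbf Q_n\hat{\mathbf C}_n)$. By (1), $\frac12e_{\mathcal T}(P)\le\hat e(P)\le2Ne_{\mathcal T}(P)$, which gives item 1. The class $\mathcal K=\{P:\hat e(P)\le4N\sigma\}$ therefore contains an optimal candidate $P^\star$, and all its members have error at most $8N\sigma$.

Let $\mathcal P_0$ be a maximal $\varrho$-separated subset of $\mathcal K$ for the pseudometric $\max_n\|(\mathbf Q_n-\mathbf Q_n')\hat{\mathbf C}_n^{1/2}\|_F$, where $\varrho=\sqrt\sigma/(2N^{3/2})$. The tuples $(\mathbf Q_n\hat{\mathbf C}_n^{1/2})_n$ lie in a ball of radius $2\sqrt{N\sigma}$ in dimension at most $Nb^2$. Comparing volumes gives item 2.

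Some $P\in\mathcal P_0$ lies within $\varrho$ of $P^\star$. Changing one projector at a time gives
$$
\sqrt{e_{\mathcal T}(P)}\le\sqrt{e_{\mathcal T}(P^\star)}+\sqrt2N\varrho\le2\sqrt{\mathrm{OPT}(\mathcal T)}.
$$
This proves item 3.

Finally, set $\mathbf W_n=2\big(\mathbf I+\hat{\mathbf C}_n/(4N\sigma)\big)^{-1}$. For $P\in\mathcal K$ we have $\mathbf Q_n\mathbf W_n^{-1}\mathbf Q_n\preceq\mathbf I$, which is equivalent to $\mathbf Q_n\preceq\mathbf W_n$. Also $\mathsf{Tr}(\mathbf C_n\mathbf W_n)\le2\,\mathsf{Tr}(\hat{\mathbf C}_n\mathbf W_n)\le16Nb\sigma$. Summing over $n$ gives item 4. ∎

### I. Proof of Theorem 1

Suppose first that all estimates are accurate and that $\sigma>0$. By Lemma 7, $\beta\langle\mathcal T,\mathbf W\mathcal T\rangle\le\sigma/(2N)\le\tau$. Hence $|\hat L-L|\le\tau$ in every iteration.

*Cost.* Initially, $\mathrm{OPT}(\mathcal T)/(4N)\le\tau\le\mathrm{OPT}(\mathcal T)$. Once $\tau\ge4\,\mathrm{OPT}(\mathcal T)$, inequality (3) shows that the best member of $\mathcal P_0$ is never marked. So $\tau\le8\,\mathrm{OPT}(\mathcal T)$ throughout, and $\tau$ takes $O(\log N)$ values.

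Every iteration that does not stop removes more than a fraction $1/(16N^2)$ of $\mathcal P$. Each value of $\tau$ therefore lasts at most $16N^2\ln|\mathcal P_0|+2$ iterations, which is polynomial in $Nr$. Cap the total number of iterations at the resulting bound. Choose $\xi$ in Lemma 6 so that all estimates, including the $\hat{\mathbf C}_n$, are accurate with probability at least $0.95$. The cost after the first round is then at most $(Nr)^C$.

*Accuracy.* When the algorithm stops, every unmarked candidate has $L(P)\le3\tau$. Every marked one has $L(P)\le8N\sigma$, by (3) and Lemma 7. Hence
$$
\mathsf E_PL(P)\le3\tau+\frac{8N\sigma}{16N^2}\le4\tau.
$$
By (5),
$$
\mathsf E_Pe_{\mathcal T}(P)\le(4\Gamma+2)\tau\le48\Gamma\,\mathrm{OPT}(\mathcal T).
$$
If $\sigma=0$, the output has zero error on $\mathcal T$.

Let $\hat P$ be the lifted output, and let $\mathcal E$ be the event that all estimates are accurate. Lemma 1 gives
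$$
\mathsf E\big[e_{\mathcal X}(\hat P)\mathbb 1_{\mathcal E}\big]\le48\Gamma\,\mathsf E[e_0+\mathrm{OPT}(\mathcal T)]\le144\Gamma\,\mathrm{OPT}(\mathcal X).
$$
By Markov's inequality, the ratio is at most $2880\,\Gamma=O(\log^2(Nr))$. ∎

### J. Proof of Theorem 2

*Weights.* Let $\alpha$ be the least number for which some polynomial $p$ of degree at most $k$ satisfies $p(0)=0$ and $1\le p(j)\le\alpha$ for all $j\in[N]$. The choice $p(x)=x$ shows that $\alpha\le N$.

For an optimal $p$, put $D=\max_{[0,N]}|p'|\ge1$. The values of $p$ on $[0,N]$ lie in an interval of length $\alpha+D$. Markov's inequality for polynomials gives $D\le k^2(\alpha+D)/N$, so $\alpha\ge N/k^2-1$. It thus suffices to rule out ratio $\alpha/8$ when $\alpha>8$.

By linear programming duality, there are nonnegative measures on $[N]$, of masses $1$ and $\alpha$, whose moments of orders $1,\dots,k$ agree. Add masses $2\alpha-1$ and $\alpha$, respectively, at zero. Spread the mass at each $j$ evenly over the strings $z\in\{0,1\}^N$ of weight $j$, and then add $2^{-N}$ at every string. Call the results $w_0$ and $w_1$.

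For $S\subseteq[N]$, let
$$
c_S=\sum_z\big(w_0(z)-w_1(z)\big)(-1)^{\sum_{n\in S}z_n}.
$$
Then $|c_S|\le2N$. The average of the sign over strings of weight $j$ is a polynomial in $j$ of degree $|S|$. Hence $c_S=0$ for $|S|\le k$.

*Instance.* Let $q=r/39$, and use only one coordinate of the last mode. In every other mode, fix $20$ disjoint coordinate blocks of dimension $2q$. Split block $i$ of mode $n$ into two orthogonal $q$-dimensional subspaces, independently and uniformly at random. Denote their projectors by $\boldsymbol\Pi_{n,i,0}$ and $\boldsymbol\Pi_{n,i,1}$.

Choose $i^\star\in[20]$ uniformly. Let $w^{(i)}=w_0$ for $i=i^\star$, and $w^{(i)}=w_1$ otherwise. Given these choices, $\mathcal X$ is centered Gaussian with covariance
$$
q^{-N}\sum_i\sum_zw^{(i)}(z)\bigotimes_n\boldsymbol\Pi_{n,i,z_n}.
$$

*A good output reveals $i^\star$.* For a candidate $P$, put $x_{n,i,u}=\mathsf{Tr}(\mathbf Q_n\boldsymbol\Pi_{n,i,u})/q\in[0,1]$ and $y_i=\frac1N\sum_{n,u}x_{n,i,u}$. The $y_i$ are determined by $P$ alone, and the rank constraint gives $\sum_iy_i\ge1$. The mean error of $P$, given the projectors and $i^\star$, is
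$$
\bar e(P)=\sum_{i,z}w^{(i)}(z)\Big[1-\prod_n(1-x_{n,i,z_n})\Big].
$$
For $z\ne0$, the bracket is at least the average of $x_{n,i,1}$ over the support of $z$. For $z=0$, it is at least the average of $x_{n,i,0}$ over all $n$. By symmetry, $\bar e(P)\ge\alpha\sum_{i\ne i^\star}y_i$. The candidate that keeps all the subspaces except those of the $\boldsymbol\Pi_{n,i^\star,1}$ has $\bar e\le2$.

The covariance has norm at most $3Nq^{-3}$ and trace at most $60N$. The deviation of $\langle\mathcal X,\mathbf B_1\cdots\mathbf B_N\mathcal X\rangle$ from its mean is multilinear in the symmetric contractions $\mathbf B_n$ on $\mathbb R^{40q}$. Its supremum in absolute value is at most twice the maximum over a product of $1/(2N)$-nets in operator norm. That product has $\exp(O(Nq^2\log N))$ elements. By (F4), the supremum is $O(\sqrt{N^3\log N/q})\le1/2$ with probability at least $0.99$.

On this event, $|e_{\mathcal X}-\bar e|\le1$ for all candidates, and so $\mathrm{OPT}(\mathcal X)\le3$. An output within ratio $\alpha/8$ then has $\bar e\le3\alpha/8+1<\alpha/2$. This forces $y_{i^\star}>1/2>\sum_{i\ne i^\star}y_i$. A scheme with that ratio would therefore identify $i^\star$ with probability at least $0.89$.

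*The measurements do not reveal $i^\star$.* Fix the randomness of the scheme, and let $m\le r^{k/4}$ be its number of measurements. Compare the law with $i^\star=i$ to the law in which every block uses $w_1$. Only block $i$ differs. By data processing, it suffices to consider $\mathbf S\mathbf x$, where $\mathbf x$ is that block, vectorized, and $\mathbf S$ has at most $m$ orthonormal rows.

Condition on the projectors and scale the two block covariances by $(2q)^N$. Both are then at least $\mathbf I$. Their difference is $\sum_{|S|>k}c_S\mathbf Z_S$, where $\mathbf Z_n=\boldsymbol\Pi_{n,i,0}-\boldsymbol\Pi_{n,i,1}$ and $\mathbf Z_S=\prod_{n\in S}\mathbf Z_n$.

For centered Gaussians with covariances $\mathbf A,\mathbf B\succeq\mathbf I$, the symmetrized Kullback–Leibler divergence is
$$
\tfrac12\mathsf{Tr}\big(\mathbf A^{-1}(\mathbf A-\mathbf B)\mathbf B^{-1}(\mathbf A-\mathbf B)\big)\le\tfrac12\|\mathbf A-\mathbf B\|_F^2.
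$$
By Pinsker's inequality, their total variation distance is at most $\frac12\|\mathbf A-\mathbf B\|_F$.

The $\mathbf Z_n$ are independent and centered. By rotation invariance, each is isotropic on the traceless symmetric matrices, with variance $2q/((2q-1)(q+1))\le1/q$ in every unit direction. For unit vectors $\mathbf s,\mathbf s'$, the partial trace of $\mathbf s\mathbf s'^\top$ over the modes outside $S$ has Frobenius norm at most $1$. Hence $\mathsf E(\mathbf s^\top\mathbf Z_S\mathbf s')^2\le q^{-|S|}$, and terms with different $S$ are uncorrelated.

After averaging over the projectors, the total variation distance is at most
$$
Nm\Big(\sum_{j>k}(N/q)^j\Big)^{1/2}\le\sqrt2\,Nm\,r^{-(k+1)/4}\le\tfrac12 .
$$
Here we used $q/N\ge\sqrt r$ and $r^{1/4}\ge3N$. All $20$ laws are thus within $1/2$ of a common law. So $i^\star$ can be identified with probability at most $1/20+1/2<0.89$, a contradiction. ∎
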